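\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}

\title{Removing the Seam of Parallel Transport Convolution along the Cut Locus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Parallel transport convolution carries a filter from a base point to the rest of a Riemannian manifold along minimizing geodesics. Where two such geodesics meet, the two copies of the filter usually disagree, and the output has a seam along the cut locus. This seam is exactly the obstruction to stability in the uniform norm under perturbations of the metric. We ask which closed manifolds allow it to be removed by a choice of metric. In every dimension $n$ there is a dichotomy: on a parallelizable manifold the jump of parallel transport can be made arbitrarily small, while on any other manifold it is at least $\sqrt{2+2/n}$ in operator norm. In dimension three the jump can be removed altogether: every closed orientable three-manifold has a smooth metric and a base point from which parallel transport does not depend on the choice of minimizing geodesic.
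\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a question in Riemannian geometry that is raised by geometric deep learning: can parallel transport along shortest paths be continuous across the cut locus? A convolution with a directional filter needs a rule for orienting the filter at each point. A natural rule is to orient it once, at a base point, and to move it along minimizing geodesics. This rule is ambiguous wherever two minimizing geodesics arrive at the same point, and every closed manifold has such points.

The question can be read from either side. For the convolution, it asks whether a continuous signal can always give a continuous output, with no convention on transport paths. For the geometry, it asks whether all loops made of two minimizing geodesics from the base point can have trivial holonomy. Flat tori have this property. On a curved manifold it ties the holonomy to the position of the cut locus, although both are determined by the same metric.

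Parallel transport convolution is due to Schonsheck, Dong, and Lai \cite{SDL}, whose experiments show that singularities of the transporting field can degrade performance. Sharp, Soliman, and Crane \cite{SSC} compute transport along shortest geodesics by heat flow. Huang and Stump \cite{HS} proved that the convolution output depends continuously in $L^2$ on the metric in $C^2$. Their uniform estimates hold at a fixed distance from the cut locus, and they handle the remaining region through its small volume. The cut locus itself is stable as a set \cite{BIP}, but this gives no information on the jump across it. It is well known that a continuous choice of frames requires a parallelizable manifold, which is one motivation for gauge equivariant networks \cite{CWKW,WFVW}. We know of no earlier work on the converse for frames produced by geodesics.

The closest geometric results are those of Weinstein \cite{Wei} and of Gluck and Singer \cite{GS}, who control a cut locus by changing the metric along a field of geodesics. We take from them the idea of fixing the metric outside a ball and filling the ball with a metric in polar form. Here we must also control the holonomy around every minimizing loop.

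Let $(M,g)$ be closed and connected, of dimension $n\ge2$, and fix $x_0\in M$. Let $\cP_g(x)$ be the set of parallel transports $T_{x_0}M\to T_xM$ along minimizing geodesics. Take $0<r<\frac12\operatorname{inj}(M,g)$, a signal $f\in C(M)$, and a kernel $K\in C(M)$ supported in $B_g(x_0,r)$. For $P\in\cP_g(x)$ put
\[
T_gf(x,P)=\int_{B_g(x,r)}f(y)\,K\bigl(\exp_{x_0}\circ P^{-1}\circ\exp_x^{-1}(y)\bigr)\,d\operatorname{vol}_g(y).
\]
Off the cut locus $P$ is unique, and this defines the convolution $T_gf\in L^\infty(M)$. We define the \emph{seam} by
\[
\sigma(g,x_0)=\sup\bigl\{\|P-P'\|:x\in M,\ P,P'\in\cP_g(x)\bigr\},\qquad \sigma(M)=\inf_{g,x_0}\sigma(g,x_0),
\]
where $\|\cdot\|$ is the operator norm and the infimum is over smooth metrics. The seam is scale invariant and lies in $[0,2]$. We call $(g,x_0)$ \emph{seamless} if $\sigma(g,x_0)=0$. Our main results are the following.

\begin{theorem}[cf.\ Theorems \ref{thm:lower} and \ref{thm:small}]\label{thm:A}
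If $M$ is parallelizable, then $\sigma(M)=0$. Otherwise $\sigma(M)\ge\sqrt{2+2/n}$.
\end{theorem}

\begin{theorem}[cf.\ Theorem \ref{thm:three} and Proposition \ref{prop:stab}]\label{thm:B}
Every closed connected orientable three-manifold has a smooth metric $g$ and a point $x_0$ such that $(g,x_0)$ is seamless. For this metric and all $f$ and $K$ as above, $T_gf$ is continuous, and
\[
\|g'-g\|_{C^2}\to0\quad\Longrightarrow\quad\|T_{g'}f-T_gf\|_{L^\infty(M)}\to0 .
\]
\end{theorem}

\begin{Remark}
Uniform stability for all $f$ and $K$ is equivalent to seamlessness. In dimensions two and three, a uniformly stable metric therefore exists if and only if $M$ is parallelizable. The same holds for the standard spheres of every dimension, and $\sigma(S^2)=\sqrt3$, so the bound in Theorem~\ref{thm:A} is sharp for $n=2$ (Corollary~\ref{cor:spheres}). For a general parallelizable manifold with $n\ge4$, we do not know whether the infimum $0$ is attained.
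\end{Remark}

Section~\ref{sec:pre} relates the seam to stability and proves the lower bound. Section~\ref{sec:fill} shows how to prescribe parallel transport inside a ball. Section~\ref{sec:small} completes Theorem~\ref{thm:A}, and Section~\ref{sec:three} proves Theorem~\ref{thm:B}. The longer auxiliary proofs are in the appendices.

\subsection{Outline of the proofs and of the auxiliary results}

\begin{enumerate}
\item {\bf From holonomy to a Gauss map.} Lemma~\ref{lem:twist} twists the normal spaces of all geodesics from $x_0$ without moving the geodesics. The one thing a twist cannot change is that transport sends the initial velocity to the final velocity. Propositions~\ref{prop:fill} and~\ref{prop:ext} thus reduce the problem to finding a frame in which the final velocities, viewed as a map between spheres, form a diffeomorphism or nearly do.

\item {\bf Small seams.} Lemma~\ref{lem:box} gives a flow box that meets every orbit of the last vector field of a global frame. It extends to all $n\ge 3$ the disc sections used by Ishii \cite{Ish}. We make the minimizing geodesics follow this flow outside the box. Their final velocities then approach an explicit limit of diffeomorphisms.

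\item {\bf No seam in dimension three.} We build the metric around a special spine, which becomes the cut locus. Lemma~\ref{lem:edge} treats the vertices and the triple lines. Lemma~\ref{lem:face} treats the faces, each of which carries one integer obstruction. Lemma~\ref{lem:wind} removes these integers by a braiding argument, whose algebraic part follows Neumann's construction of integer angle structures on triangulations \cite{Neu}.
\end{enumerate}

\section{Preliminaries on the seam}\label{sec:pre}

We first show that the seam measures the failure of uniform stability, and then bound it from below. All metrics are smooth, and a \emph{frame} at $x$ is a linear isomorphism $\R^n\to T_xM$. We use the following standard facts \cite[Chapter~10]{Lee}. The cut time is continuous in the initial direction. The cut locus is closed and has measure zero. A geodesic from $x_0$ does not minimize beyond a point where it meets a second minimizing geodesic. Continuous dependence for ordinary differential equations also gives
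\begin{equation}\label{eq:closed}
g_j\to g\text{ in }C^2,\quad x_j\to x,\quad P_j\in\cP_{g_j}(x_j)\quad\Longrightarrow\quad P_j\text{ subconverges to an element of }\cP_g(x).
\end{equation}

\subsection{The seam and uniform stability}

Let $\omega(f,K)$ be the supremum of $|T_gf(x,P)-T_gf(x,P')|$ over $x\in M$ and $P,P'\in\cP_g(x)$. Let $\widehat K$ equal $K\circ\exp_{x_0}$ on the $r$-ball of $T_{x_0}M$ and zero elsewhere.

\begin{proposition}\label{prop:stab}
For all $f$ and $K$,
\[
\limsup_{\|g'-g\|_{C^2}\to0}\|T_{g'}f-T_gf\|_{L^\infty}=\omega(f,K),
\]
and $T_gf$ has a continuous representative if and only if $\omega(f,K)=0$. Moreover,
\[
\tfrac13\,r\,\sigma(g,x_0)\le\sup\bigl\{\omega(f,K):\|f\|_{L^1}\le1,\ \operatorname{Lip}\widehat K\le1\bigr\}\le r\,\sigma(g,x_0).
\]
\end{proposition}

\begin{proof}
Metrics $g'$ near $g$ have injectivity radius greater than $r$ \cite[Theorem~5.1]{HS}. The substitution $y=\exp_x(Pv)$ shows that $T_{g'}f(x,P)$ is jointly continuous in $(g',x,P)$. By \eqref{eq:closed}, the upper limit is at most $\omega$, and $T_gf$ is continuous when $\omega=0$.

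Conversely, let $P,P'\in\cP_g(x)$ come from distinct geodesics. Take interior points $p_j$ and $p_j'$ of these geodesics that tend to $x$. They lie off the cut locus, and their transports tend to $P$ and $P'$. So continuity of $T_gf$ forces $\omega=0$. Choose diffeomorphisms $\phi_j\to\mathrm{id}$ in $C^\infty$, equal to the identity near $x_0$, with $\phi_j(p_j)=p_j'$. For $g_j=\phi_j^*g$, the function $T_{g_j}f-T_gf$ is continuous near $p_j$, and its value there tends to $T_gf(x,P')-T_gf(x,P)$. Hence the upper limit equals $\omega$.

The bound by $r\sigma$ is immediate from the definition of $T_g$. For the other bound, fix $r'<r$ and take $v\in T_xM$ with $|v|=r'/3$ and $|P^{-1}v-P'^{-1}v|=\|P-P'\|\,r'/3$. Use $\widehat K=(2r'/3-|\cdot-P^{-1}v|)_+$, and let $f$ concentrate at $\exp_xv$.
\end{proof}

\subsection{A lower bound}

The constant in the next theorem comes from the regular simplex, as in the theorem of Dubins and Schwarz \cite{DS} on discontinuous Borsuk--Ulam maps.

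\begin{theorem}\label{thm:lower}
If $M$ is not parallelizable, then $\sigma(g,x_0)\ge\sqrt{2+2/n}$ for all $g$ and $x_0$.
\end{theorem}

\begin{proof}
For small $\delta$, take a partition of unity $\chi_j$ supported in balls $B_g(x_j,\delta)$, and choose $P_j\in\cP_g(x_j)$. Let $P_j(x)$ be $P_j$ followed by transport along the short geodesic from $x_j$ to $x$. Since $\sum_j\chi_j(x)P_j(x)$ does not trivialize $TM$, it kills a unit vector $v$ at some point $x$. By Carath\'eodory's theorem, $0=\sum\lambda_iv_i$ is a convex combination of at most $n+1$ of the unit vectors $P_j(x)v$. If $\mu$ is the least of their inner products, then
\[
0\ge\textstyle\sum\lambda_i^2+\mu\bigl(1-\sum\lambda_i^2\bigr),\qquad \sum\lambda_i^2\ge\frac1{n+1}.
\]
Thus $\mu\le-1/n$, and two of the vectors are at distance at least $\sqrt{2+2/n}$. Let $\delta\to0$ and apply \eqref{eq:closed}.
\end{proof}

\section{Prescribing parallel transport inside a ball}\label{sec:fill}

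We now separate the metric near the base point from the metric near the cut locus. Let $B\subset M$ be a smooth closed ball, and write $\Sigma=\partial B$ and $N=M\setminus\operatorname{int}B$. This section shows that geodesics and frames can be prescribed along $\Sigma$ with almost complete freedom, so that later constructions only have to be carried out on $N$.

\subsection{Twisting along rays}

We write points of $\R^n$ as $tu$, with $t\ge0$ and $u\in S^{n-1}$.

\begin{lemma}\label{lem:twist}
Let $Q:S^{n-1}\to O(n)$ be smooth and homotopic to a constant, with $Q(u)u=u$. There is a metric $dt^2+t^2q_t$ on $\R^n$, Euclidean outside the shell $1<t<2$, whose parallel transport across the shell along the ray through $u$ is $Q(u)$.
\end{lemma}

The proof factors $Q$ into rotations of planes, and produces each one by stretching the plane and turning the axis of the stretch. See Appendix~\ref{app:twist}.

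\subsection{Filling the ball}

Fix a metric $g$ on $M$ and a function $b\in C^\infty(\Sigma)$ with $|\nabla^\Sigma b|<1$. Let $\xi$ be the unit vector field along $\Sigma$ that points out of $B$ and has tangential part $\nabla^\Sigma b$. Call a map $h:\Sigma\to S^{n-1}$ \emph{extendable} if it extends to a diffeomorphism from $B$ to the closed unit ball.

\begin{definition}
An $h$-filling consists of a metric on $M$ equal to $g$ near $N$, a point $x_0\in\operatorname{int}B$, and an isometric identification $T_{x_0}M=\R^n$, with the following property. For some constant $c$, the map $\exp_{x_0}$ is a diffeomorphism from
\[
\Omega=\{t\,h(s):s\in\Sigma,\ 0\le t\le c+b(s)\}
\]
onto $B$, and the geodesic with initial velocity $h(s)$ reaches $s$ at time $c+b(s)$ with velocity $\xi(s)$.
\end{definition}

\begin{proposition}\label{prop:fill}
Every extendable $h$ has an $h$-filling. Let $A$ be a smooth orthonormal frame along $\Sigma$ that satisfies $Ah=\xi$ and extends to a continuous frame on $B$. Then the filling can be chosen so that radial parallel transport from $x_0$ to $s$ is $A(s)$.
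\end{proposition}

\begin{proof}
Choose $c$ with $c+b>3$. The map $E(th(s))=\exp_s\bigl((t-c-b(s))\xi(s)\bigr)$ is a diffeomorphism between neighborhoods of $\partial\Omega$ and $\Sigma$. The forms $dt$ and $g(\partial_tE,dE)$ agree at points of $\partial\Omega$, since both equal $1$ on $\partial_t$ and restrict to $db$. By the first variation formula they agree nearby, so $E^*g=dt^2+g_t$. Since $h$ is extendable, uniqueness of collars lets us extend the germ of $E$ to a diffeomorphism $\Omega\to B$. Continue $g_t$ by a partition of unity so that $dt^2+g_t$ is Euclidean for $t\le3$. The rays are geodesics, and we have a filling.

Let $P(s)$ be its radial transport from $x_0$ to $s$. The map $Q(h(s))=P(s)^{-1}A(s)$ satisfies $Q(u)u=u$. It is homotopic to a constant because $P$ and $A$ both extend over $B$. Inserting the shell of Lemma~\ref{lem:twist} changes $P$ to $PQ=A$.
\end{proof}

Next we follow the geodesics after they leave the ball. Put $\gamma_s(\tau)=\exp_s(\tau\xi(s))$.

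\begin{proposition}\label{prop:ext}
Suppose that $b$ extends to a smooth function on $N$ with $|\nabla b|<1$.
\begin{enumerate}
\item In any filling, the cut time in the direction $h(s)$ is $c+b(s)+\ell(s)$, where $\ell\ge0$ is continuous and independent of $h$ and of the filling. The segment $\gamma_s([0,\ell(s)])$ lies in $N$.
\item Let $F$ be a continuous frame on $M$ that is orthonormal on $N$, and put $\psi(s)=F^{-1}\dot\gamma_s(\ell(s))$. If $\sup|\psi-h|<\varepsilon<1$ for an extendable $h$, then some filling has seam at most $2\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The function equal to $t$ on $B$ and to $c+b$ on $N$ is $1$-Lipschitz and vanishes at $x_0$. So it equals $d(x_0,\cdot)$ on $B$. It grows at a rate less than $1$ on $N$, so a minimizing geodesic that leaves $B$ cannot return. Hence, with $d_N$ the length metric of $N$,
\begin{equation}\label{eq:dist}
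d(x_0,x)=c+\min_{s\in\Sigma}\bigl(b(s)+d_N(s,x)\bigr),\qquad x\in N .
\end{equation}
This formula determines $\ell$ from the data on $N$, and $\ell$ is continuous because the cut time is.

(2) Transport $F$ from $\gamma_s(\ell(s))$ back to $s$. The resulting continuous frame $A_0$ is homotopic to $F|_\Sigma$, and $A_0\psi=\xi$. Approximate $A_0$ by a smooth orthonormal frame $A_1$. Let $R(s)$ be the rotation in the plane of $h(s)$ and $A_1^{-1}\xi(s)$ that takes the first vector to the second, so that $\|R-I\|=|h-A_1^{-1}\xi|$. If the approximation is close enough, $A=A_1R$ satisfies $Ah=\xi$ and $\|A-A_0\|<\varepsilon$. In particular $A$ extends over $B$, and Proposition~\ref{prop:fill} applies. In the resulting filling, transport along any geodesic to its cut point $x$ is within $\varepsilon$ of $F(x)$.
\end{proof}

\subsection{Spheres}

The simplest choice for $N$ is a convex Euclidean domain.

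\begin{corollary}\label{cor:spheres}
For $n\ge2$, the sphere $S^n$ has a seamless metric if and only if $n=3$ or $n=7$. Moreover, $\sigma(S^2)=\sqrt3$.
\end{corollary}

\begin{proof}
The spheres $S^3$ and $S^7$ are the parallelizable ones, so Theorem~\ref{thm:lower} excludes the others. For these two, give a hemisphere $N$ the metric of the Euclidean unit ball. Take $b=0$ and the constant frame $A=I$, which extends over $B$. Then $h(s)=-s$ is extendable. In the filling of Proposition~\ref{prop:fill}, all geodesics reach the center of $N$ with transport $I$.

For $S^2$, let $N\subset\mathbb C$ be a regular hexagon whose corners are rounded at a very small scale, and take $b=0$. The inward normal is $\xi=e^{i\phi}$, where $\phi$ is nondecreasing and lies in $\frac\pi3\Z$ on the sides. Approximate $\phi$ uniformly by a smooth $\tilde\phi$ with positive derivative and total increase $2\pi$. Let $A$ be rotation by $\phi+\tilde\phi$. It has winding number $2$, so it extends over $B$, and $h=e^{-i\tilde\phi}$ is extendable. The transports to $x\in N$ are the values of $A$ at the boundary points nearest to $x$. If these all lie on the sides, then $2\phi\in\frac{2\pi}3\Z$ at each of them. Otherwise $x$ is close to a corner, and the values of $2\phi$ lie in an interval of length $\frac{2\pi}3$. Letting $\tilde\phi\to\phi$ gives $\sigma(S^2)\le\sqrt3$. Theorem~\ref{thm:lower} gives the reverse inequality.
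\end{proof}

\section{Small seams on parallelizable manifolds}\label{sec:small}

In this section we verify the hypothesis of Proposition~\ref{prop:ext}(2) on an arbitrary parallelizable manifold. No description of the cut locus is needed, because we control the velocity of a minimizing geodesic along its whole length.

\begin{theorem}\label{thm:small}
If $M$ is parallelizable, then for every $\varepsilon>0$ there are a metric $g$ and a point $x_0$ with $\sigma(g,x_0)\le2\varepsilon$.
\end{theorem}

The ball $B$ is supplied by the following lemma.

\begin{lemma}\label{lem:box}
Let $n\ge3$, and let $X$ be a nowhere vanishing smooth vector field on $M$. There is a chart $(y,t)\in\R^{n-1}\times\R$ around a ball $B=\{|y|^2+t^2\le1\}$ in which $X$ is a positive constant multiple of $\partial_t$, and there is $\varphi\in C^\infty(M)$ with $X\varphi>0$ on $N=M\setminus\operatorname{int}B$.
\end{lemma}

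The proof joins small transversals into one disc that meets every orbit, and obtains $\varphi$ by averaging along the flow. See Appendix~\ref{app:box}.

\begin{proof}[Proof of Theorem \ref{thm:small}]
If $n=2$, then $M$ is a torus and a flat metric is seamless. Let $n\ge3$ and $\varepsilon<1$. Take a global frame $(Y_1,\dots,Y_{n-1},X)$, apply Lemma~\ref{lem:box}, and rescale so that $X=\partial_t$ in the chart. Since $B$ is contractible, we may deform the $Y_a$, after reflecting $y_1$ if necessary, so that $Y_a=\partial/\partial y_a$ near $B$. For $\Lambda>1$, define a frame $F=(E_1,\dots,E_n)$ near $N$ by
\[
E_n=\frac X{X\varphi},\qquad E_a=\frac{Y_a-(Y_a\varphi)E_n}{\Lambda\,X\varphi}\quad(a<n).
\]
It differs from the global frame by a triangular matrix with positive diagonal, so it extends over $M$. Let $g$ make $F$ orthonormal. On $N$ we have $E_a\varphi=0$ and $E_n\varphi=1$, so $\nabla\varphi=E_n$.

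\emph{The map $h$.} Let $\nu:\Sigma\to S^{n-1}$ be the outward unit normal of $B$, written in the frame $F$. Applying the frame to $|y|^2+t^2$ shows that $\nu$ is a positive multiple of
\[
\bigl(\Lambda^{-1}y-\Lambda^{-1}t\,\nabla_y\varphi/\varphi_t,\ t\bigr).
\]
Hence $\nu$ is within $O(1/\Lambda)$ of $\nu_\Lambda=(\Lambda^{-1}y,t)/|(\Lambda^{-1}y,t)|$, which is a diffeomorphism isotopic to the identity. Now consider the map
\[
\Phi:S^{n-1}\to S^{n-1},\qquad\Phi(v)=e_n+(|v_n|-v_n)\,v .
\]
It preserves the meridians, and it changes the angle $\vartheta$ from $e_n$ to $\max(0,2\vartheta-\pi)$. So it is a uniform limit of diffeomorphisms isotopic to the identity. We may therefore fix $\Lambda$ and an extendable $h$ with
\begin{equation}\label{eq:h}
\sup_\Sigma|\Phi\circ\nu-h|<\varepsilon .
\end{equation}

\emph{Initial velocities.} For small $\eta>0$ take $b=(1-\eta)\varphi$, which satisfies the hypothesis of Proposition~\ref{prop:ext}. The field $\xi$ is the outward unit vector whose tangential part is $(1-\eta)$ times that of $E_n$. As $\eta\to0$, it converges uniformly to the vector obtained from $E_n$ by replacing the normal component $\nu_n$ with $|\nu_n|$. That is, $F^{-1}\xi\to\Phi\circ\nu$ uniformly.

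\emph{Final velocities.} Let $x=\gamma_s(\ell)$, where $\ell=\ell(s)$. Follow $E_n$ backward from $x$. Since $\varphi$ decreases at unit rate, this curve first meets $\Sigma$ at some point $s'$, after length $\varphi(x)-\varphi(s')$. By \eqref{eq:dist}, $b(s)+\ell\le b(s')+\varphi(x)-\varphi(s')$. Put $v(\tau)=F^{-1}\dot\gamma_s(\tau)-e_n$. Then
\[
\frac12\int_0^\ell|v|^2\,d\tau=\ell-\varphi(x)+\varphi(s)\le\eta\bigl(\varphi(s)-\varphi(s')\bigr)\le\eta\operatorname{osc}\varphi .
\]
Since $\gamma_s$ is a unit speed geodesic, $v$ has a Lipschitz constant $C_0$ that depends only on $F$. If $|v(\ell)-v(0)|=4\delta$, then $\ell\ge4\delta/C_0$ and $|v|\ge2\delta$ at one endpoint. So $|v|\ge\delta$ on an interval of length $\delta/C_0$, and $\delta^3\le2C_0\eta\operatorname{osc}\varphi$. Thus $\psi-F^{-1}\xi\to0$ uniformly as $\eta\to0$. By \eqref{eq:h}, $\sup|\psi-h|<\varepsilon$ for small $\eta$, and Proposition~\ref{prop:ext}(2) applies.
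\end{proof}

Together with Theorem~\ref{thm:lower}, this proves Theorem~\ref{thm:A}.

\section{Seamless metrics on three-manifolds}\label{sec:three}

To remove the seam exactly, we prescribe the cut locus and build the metric around it. We describe the local structure that is needed, construct it near the vertices and edges, and then extend it over the faces.

\begin{theorem}\label{thm:three}
Every closed connected oriented three-manifold $M$ has a seamless pair $(g,x_0)$.
\end{theorem}

\subsection{Sheets, spines and drawings}

\begin{definition}
A sheet on an open subset of an oriented Riemannian three-manifold is a pair $(d,F)$. Here $d$ is smooth with $|\nabla d|=1$, and $F$ is a smooth positive orthonormal frame that is parallel along the gradient lines of $d$, called rays. The Gauss map $u=F^{-1}\nabla d\in S^2$ is constant on rays. We require it to be an orientation-preserving local diffeomorphism on the level surfaces, oriented by $\nabla d$. The wall of a finite family of sheets is the set where $\min_id_i$ is attained at least twice. The family is matched if $F_i=F_j$ wherever $d_i=d_j=\min_ld_l$.
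\end{definition}

By a theorem of Casler \cite{Cas}, \cite[Chapter~1]{Mat}, $M$ contains a \emph{special spine} $C$. This is a finite two-dimensional polyhedron whose faces are open discs, whose edges are open arcs where three faces meet, and whose vertices are modeled on the cone over the one-skeleton of a tetrahedron. Cutting $M$ along $C$ gives a closed ball. Let $S$ be its oriented boundary and $\pi:S\to C$ the gluing map. A point of a face, a point of an edge, and a vertex have two, three, and four preimages respectively. The preimage of the singular graph of $C$ is a trivalent graph $\Gamma\subset S$. It is connected because its complementary regions are discs.

Four noncoplanar points $u_0,\dots,u_3\in S^2$ define a matched family near $0\in\R^3$, the \emph{vertex model}
\begin{equation}\label{eq:vertex}
d_i(x)=|x+u_i|,\qquad F_i=I .
\end{equation}
Here $d_i\le d_j$ means $\langle x,u_i-u_j\rangle\le0$, so the wall has the shape of a vertex of $C$.

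A \emph{drawing} is an orientation-preserving homeomorphism $h:S\to S^2$ that takes the edges of $\Gamma$ to smooth arcs and is positive at every vertex of $C$. Positivity means that the images of the four preimages are noncoplanar, and that their vertex model, with its four labeled regions, has the same orientation as $M$ near the vertex. This prescribes the sign of one determinant at each vertex. Drawings exist because isotopies of $S^2$ can move finitely many points to arbitrary distinct positions.

Regard a face $D$ as a closed polygon. A drawing gives two maps $u_0,u_1:D\to S^2$ with $u_0\ne u_1$, and a third map $u_2$ along each side. Put
\[
m=\frac{u_0-u_1}{|u_0-u_1|},\qquad a=\frac{u_0+u_1}2\in m^\perp .
\]
Orient $D$ by $u_0$ and the plane bundle $m^\perp$ by $m$. Along the sides, let $\zeta$ be the orthogonal projection of $u_0-u_2$ to $m^\perp$. It does not vanish, because three points of $S^2$ are never collinear. At a corner, the two values of $\zeta$ are the outward conormals of a convex sector in the vertex model. By positivity, $\zeta$ turns there through an angle in $(0,\pi)$. Let $w(D)\in\Z$ be the resulting winding number of $\zeta$ around $\partial D$, in an oriented trivialization of $m^\perp$ over $D$. Exchanging $u_0$ and $u_1$ reverses both orientations, so it does not change $w(D)$. Neither does an isotopy through drawings.

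\subsection{Vertices and edges}

\begin{lemma}\label{lem:edge}
Given a drawing $h$, we can arrange the following by an isotopy through drawings and by moving $C$ with a homeomorphism of $M$. The faces of $C$ are smooth. A neighborhood $W$ of the singular graph carries a metric and compatible matched families, of four sheets near vertices and three along edges, with wall $C\cap W$. Their Gauss maps extend $h|_\Gamma$ to an orientation-preserving embedding of a neighborhood of $\Gamma$ in $S^2$. On each face, $a\ne0$ near $\partial D$, and $u_0(\operatorname{int}D)$ meets $-u_1(\operatorname{int}D)$.
\end{lemma}

The proof matches the three frames along an edge order by order. At each even order there is an obstruction, which is cancelled by a change of the curvature. See Appendix~\ref{app:edge}.

On the part of a face that lies in $W$, the two sheets share a value $\rho$ and a frame $F$, and $Fm$ is the unit normal. So $F^{-1}$ restricts to an orientation-preserving isomorphism
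\begin{equation}\label{eq:theta}
\theta:TD\to m^\perp,\qquad\text{with}\quad d\rho=\langle a,\theta\rangle .
\end{equation}
The outward conormal along a side is a positive multiple of the tangential part of $\nabla(d_0-d_2)=F(u_0-u_2)$. So $\theta$ sends it to a positive multiple of $\zeta$. Therefore
\begin{equation}\label{eq:obs}
o(D)=w(D)-1\in\pi_1(SO(2))\quad\text{is the obstruction to extending the isomorphism $\theta$ over $D$.}
\end{equation}

\subsection{Faces}

\begin{lemma}\label{lem:wind}
There is a drawing with $w(D)=1$ for every face $D$.
\end{lemma}

Braiding the vertices of $\Gamma$ changes the integers $o(D)$. The only invariants of these moves are the sum of the $o(D)$ and a class modulo two, and both vanish. See Appendix~\ref{app:wind}.

\begin{lemma}\label{lem:face}
Suppose that $w(D)=1$ for all $D$. After shrinking $W$, the metric and the matched families of Lemma~\ref{lem:edge} extend to a neighborhood of $C$, with two sheets along each face and with wall $C$. Their Gauss maps combine to a homeomorphism $S\to S^2$.
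\end{lemma}

Here the point is to choose the extension of $\theta$ so that $\langle a,\theta\rangle$ is exact. See Appendix~\ref{app:face}.

\begin{proof}[Proof of Theorem \ref{thm:three}]
Apply Lemmas~\ref{lem:edge} and~\ref{lem:face} to the drawing of Lemma~\ref{lem:wind}, and extend the metric from a neighborhood of $C$ to $M$. Near $C$, the function $d=\min_id_i$ is locally $1$-Lipschitz, and it is smooth off $C$. Each $u\in S^2$ is the Gauss image of exactly one ray arriving at $C$. Let $\rho(u)$ be the value of $d$ at its endpoint, and let $E(u,t)$ be the point of this ray where $d=t$. Along a ray of $d_i$, each difference $d_i-d_j$ increases at the positive rate $1-\langle\nabla d_i,\nabla d_j\rangle$. Hence, for small $\delta$, the map $E$ is a diffeomorphism from $\{\rho-\delta<t<\rho\}$ onto the complement of $C$ in a neighborhood of $C$.

Choose a smooth function on $S^2$ strictly between $\rho-\delta$ and $\rho$, and let $\Sigma$ be the image of its graph. This is a smooth sphere in the open ball $M\setminus C$, so it bounds a smooth ball $B$ there by Alexander's theorem. The set $N$ is the union of the ray segments from $\Sigma$ to $C$. Along $\Sigma$ take $b=d$, $\xi=\nabla d$, and $A=F$. The map $A^{-1}\xi:\Sigma\to S^2$ is a diffeomorphism, and every diffeomorphism of $S^2$ extends over the ball \cite{Sma}. The frame $A$ extends over $B$ because $\pi_2(SO(3))=0$. Take the filling given by Proposition~\ref{prop:fill}.

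The function equal to $t$ on $B$ and to $c+d$ on $N$ is $1$-Lipschitz. So every geodesic from $x_0$ minimizes until it reaches $C$. There it meets a second minimizing geodesic, so $C$ is the cut locus. Parallel transport along a geodesic to $x\in C$ is the frame $F_i(x)$ of its sheet. These frames agree because the families are matched.
\end{proof}

\section{Conclusion}

The jump of parallel transport across the cut locus is the exact obstruction to uniform stability of parallel transport convolution. Topology forces a definite jump when the tangent bundle is nontrivial, and only then. In dimension three the jump can be removed on every orientable manifold.

A minimizing geodesic in a Riemannian product is a pair of minimizing geodesics. So every product of circles, orientable three-manifolds, and seven-spheres also has a seamless metric. Two questions remain open. The first is whether every closed parallelizable manifold has one; our matching argument treats triple lines, but not the deeper strata of positive dimension that occur when $n\ge4$. The second is whether a metric that is seamless at every base point must be flat.

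\begin{thebibliography}{WFVW21}
\bibitem[BIP25]{BIP} A. Bhowmick, J. Itoh, and S. Prasad, Hausdorff stability of the cut locus under $C^2$-perturbations of the metric, arXiv:2503.19413.
\bibitem[Cas65]{Cas} B. G. Casler, An imbedding theorem for connected 3-manifolds with boundary, \emph{Proc. Amer. Math. Soc.} 16 (1965), 559--566.
\bibitem[CWKW19]{CWKW} T. Cohen, M. Weiler, B. Kicanaoglu, and M. Welling, Gauge equivariant convolutional networks and the icosahedral CNN, \emph{Proc. ICML}, 2019.
\bibitem[DS81]{DS} L. Dubins and G. Schwarz, Equidiscontinuity of Borsuk--Ulam functions, \emph{Pacific J. Math.} 95 (1981), 51--59.
\bibitem[GS78]{GS} H. Gluck and D. Singer, Scattering of geodesic fields, I, \emph{Ann. of Math.} 108 (1978), 347--372.
\bibitem[HS26]{HS} H. Huang and A. Stump, Stability of parallel transport convolution under Riemannian metric perturbations, arXiv:2611.23543.
\bibitem[Ish86]{Ish} I. Ishii, Flows and spines, \emph{Tokyo J. Math.} 9 (1986), 505--525.
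\bibitem[Lee18]{Lee} J. M. Lee, \emph{Introduction to Riemannian Manifolds}, 2nd ed., Springer, 2018.
\bibitem[Mat07]{Mat} S. Matveev, \emph{Algorithmic Topology and Classification of 3-Manifolds}, 2nd ed., Springer, 2007.
\bibitem[Mun60]{Mun} J. Munkres, Obstructions to the smoothing of piecewise-differentiable homeomorphisms, \emph{Ann. of Math.} 72 (1960), 521--554.
\bibitem[Neu92]{Neu} W. D. Neumann, Combinatorics of triangulations and the Chern--Simons invariant for hyperbolic 3-manifolds, in \emph{Topology '90}, de Gruyter, 1992, 243--271.
\bibitem[SDL18]{SDL} S. Schonsheck, B. Dong, and R. Lai, Parallel transport convolution: a new tool for convolutional neural networks on manifolds, arXiv:1805.07857.
\bibitem[Sma59]{Sma} S. Smale, Diffeomorphisms of the 2-sphere, \emph{Proc. Amer. Math. Soc.} 10 (1959), 621--626.
\bibitem[SSC19]{SSC} N. Sharp, Y. Soliman, and K. Crane, The vector heat method, \emph{ACM Trans. Graph.} 38 (2019).
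\bibitem[Wei68]{Wei} A. Weinstein, The cut locus and conjugate locus of a Riemannian manifold, \emph{Ann. of Math.} 87 (1968), 29--41.
\bibitem[WFVW21]{WFVW} M. Weiler, P. Forr\'e, E. Verlinde, and M. Welling, Coordinate independent convolutional networks, arXiv:2106.06020.
\bibitem[Whi42]{Whi} G. W. Whitehead, On the homotopy groups of spheres and rotation groups, \emph{Ann. of Math.} 43 (1942), 634--640.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:fill}}

\subsection{Proof of Lemma~\ref{lem:twist}}\label{app:twist}

\begin{proof}
Let $\mathcal G$ be the group of continuous maps $Q:S^{n-1}\to SO(n)$ with $Q(u)u=u$. These are the fields of rotations of $TS^{n-1}$.

\emph{Step 1: $Q$ is joined to $I$ in $\mathcal G$.} If $Q$ is homotopic to the constant $R$, then $u\mapsto Ru$ is homotopic to the identity, so $\det R=1$. For $n=2$ this gives $Q=I$. For $n\ge3$, choose a path $Q_\tau$ from $I$ to $Q$ among all maps $S^{n-1}\to SO(n)$. The map $p(Q)(u)=Q(u)u$ is a fibration from this space to the space of self-maps of $S^{n-1}$. Its fiber over the identity is $\mathcal G$, and $p(Q_\tau)$ is a loop at the identity.

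Since $S^{n-1}$ is simply connected, this loop is homotopic to a loop of maps fixing a base point. Since the $J$-homomorphism $\pi_1(SO(n-1))\to\pi_n(S^{n-1})$ is onto \cite{Whi}, it is homotopic to a loop of rotations $R_\tau$. So $p(R_\tau^{-1}Q_\tau)$ is null-homotopic. Lifting a null-homotopy gives a path from $I$ to $Q$ in $\mathcal G$.

\emph{Step 2: factorization.} By subdividing the path and smoothing, we write $Q$ as a finite product of smooth elements $\exp Z$ of $\mathcal G$ close to $I$. For a partition of unity $\chi_j$, the successive quotients of the elements $\exp((\chi_1+\dots+\chi_j)Z)$ are close to $I$ and supported in charts. In a chart, choose an orthonormal frame of $TS^{n-1}$ and use canonical coordinates of the second kind on $SO(n-1)$. This writes $Q$ as a product of fields $R_\phi$, each of which rotates a coordinate plane of a local frame through a smooth, compactly supported angle $\phi(u)$. Transports through consecutive shells multiply, so it suffices to realize one such field.

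\emph{Step 3: one factor.} Write $q_t=\langle L_t\cdot,L_t\cdot\rangle$ with $L_t\in GL(TS^{n-1})$. A vector $v(t)/t$ tangent to the sphere is parallel along a ray exactly when $\dot v=-\frac12q_t^{-1}\dot q_tv$. Equivalently,
\[
\frac d{dt}(Lv)=\tfrac12\bigl(\dot LL^{-1}-(\dot LL^{-1})^{T}\bigr)Lv .
\]
Choose a smooth $\lambda(u)$, compactly supported in the chart, with $\cosh2\lambda=2$ on $\operatorname{supp}\phi$. Let $D_\lambda$ be $\operatorname{diag}(e^\lambda,e^{-\lambda})$ on the given plane and the identity on its complement. Let $L$ run successively through
\[
D_{\tau\lambda},\qquad D_\lambda R_{\tau\phi},\qquad D_{(1-\tau)\lambda}R_\phi,\qquad0\le\tau\le1,
\]
reparametrized to be stationary near the ends of each stage. In the first and last stages $\dot LL^{-1}$ is symmetric, so $Lv$ is constant. In the middle stage its skew part is $\phi\cosh2\lambda$ times the generator of rotations, so $Lv$ turns through $2\phi$. At the end $L=R_\phi$. So $q_t$ is round again, and $v$ has turned through $\phi$.
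\end{proof}

\section{Proofs for Section~\ref{sec:small}}

\subsection{Proof of Lemma~\ref{lem:box}}\label{app:box}

\begin{proof}
Let $\mathrm{Fl}_\tau$ be the flow of $X$. By compactness there are finitely many small closed $(n-1)$-discs, each a cross-section inside a flow box, whose interiors together meet every forward orbit.

We first make the discs disjoint, one at a time. Suppose that a disjoint family is given and that $D$ is the next disc. A compact orbit segment meets the family in finitely many points. So each point of $D$ has a small disc neighborhood in the cross-section whose image under $\mathrm{Fl}_\tau$ misses the family, for all $\tau$ in some open interval of small positive times. Cover $D$ by the interiors of finitely many such discs, and replace it by their images at distinct times.

Next join the discs in a chain by arcs that leave their boundaries radially and otherwise avoid them. Since $n\ge3$, generic arcs are embedded, disjoint, and nowhere tangent to $X$. Along each arc, choose a field of hyperplanes that contains the tangent to the arc, is transverse to $X$, and is tangent to the discs at the ends. This is possible because such hyperplanes form an affine space at each point. Thicken the arcs to narrow bands tangent to these hyperplanes, and smooth the corners. We get one embedded disc transverse to $X$. Flowing a slight enlargement of it for a short time and rescaling gives the chart, with a ball $B$ whose interior meets every forward orbit.

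By compactness there is $T$ such that every orbit segment of duration $T$ meets $\operatorname{int}B$. Let $\chi\ge0$ be smooth and positive exactly on $\operatorname{int}B$, and put $\varphi=\int_0^T(T-\tau)\,\chi\circ\mathrm{Fl}_\tau\,d\tau$. Then $X\varphi=-T\chi+\int_0^T\chi\circ\mathrm{Fl}_\tau\,d\tau$, which is positive on $N$.
\end{proof}

\section{Proofs for Section~\ref{sec:three}}

\subsection{Proof of Lemma~\ref{lem:edge}}\label{app:edge}

\begin{proof}
\emph{Step 1: preparing the drawing.} Orient each edge of $C$ and parametrize it by $y\in[0,L]$. Label the three adjacent regions counterclockwise by $i\in\Z/3$, and let $u_i(y)\in S^2$ be the corresponding regular arcs. Let $\mu(y)$ be the unit normal of the plane through the three points $u_i(y)$ about which they occur counterclockwise. Write $\langle u_i,\mu\rangle=\cos\vartheta$, with $0<\vartheta<\pi$.

In the model \eqref{eq:vertex} an edge is a straight segment, and by positivity its direction is $\mu$. Its Gauss images satisfy $\langle u_i',\mu\rangle>0$. The model Gauss maps preserve orientation, so the three model arcs at a vertex of $h(\Gamma)$ have the same cyclic order as the drawn arcs. An isotopy through drawings therefore achieves the following.
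\begin{itemize}
\item[(a)] On each edge $\cos\vartheta$ takes both signs, and on each face $u_0(\operatorname{int}D)$ meets $-u_1(\operatorname{int}D)$.
\item[(b)] Near both ends of each edge, the $u_i$ are the model arcs, and $y$ is arclength along the model edge.
\item[(c)] On each closed edge $u_i\ne-u_j$, and no two of the functions $\langle u_i',\mu\rangle$ vanish at the same point.
\end{itemize}
Indeed, (a) is an open condition obtained by moving finitely many points that are not vertices. Condition (b) needs only a local change. The events excluded in (c) have codimension two, so they are avoided by small perturbations. By (a), we can reparametrize the interior of the edge, changing $L$, so that $\int_0^L\cos\vartheta\,dy=0$. Then $\rho(y)=1+\int_0^y\cos\vartheta$ agrees with the vertex models at both ends.

\emph{Step 2: three sheets in a Euclidean tube.} Use coordinates $x=(z_1,z_2,y)$ on a thin tube around the axis $z=0$. Choose $F(y)\in SO(3)$, constant near the ends, with $F\mu=\partial_y$. Identify each end of the tube with part of the vertex model by the rigid motion whose linear part is $F^{-1}$. Write
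\[
\xi_i=Fu_i=\sin\vartheta\,\mathbf a_i+\cos\vartheta\,\partial_y,\qquad\mathbf a_i=(\cos\alpha_i,\sin\alpha_i,0),\qquad\mathbf b_i=\partial_y\times\mathbf a_i,\qquad\mathbf c_i=\xi_i\times\mathbf b_i .
\]
The strip $S_i=\{s\,\mathbf b_i(y)+(0,0,y)\}$ is transverse to $\xi_i$, and $(s,y)$ are positive coordinates on it. Solve $|\nabla d_i|=1$ near the axis, with $\nabla d_i=\xi_i$ on the axis and with Cauchy data
\[
d_i|_{S_i}=\rho(y)+\tfrac12\kappa_i(y)s^2+O(s^3)
\]
that equal the data of the vertex models near the ends. Take the frame $F(y)$ on $S_i$ and extend it along rays.

On the axis, $(\operatorname{Hess}d_i)\mathbf b_i$ is orthogonal to $\xi_i$. By symmetry of the Hessian, its product with $\partial_y$ is $\langle\xi_i',\mathbf b_i\rangle=\alpha_i'\sin\vartheta$. So it equals $\kappa_i\mathbf b_i+\alpha_i'\mathbf c_i$. Write $Fu_i'=p_i\mathbf b_i+q_i\mathbf c_i$. The Jacobian of the Gauss map on $S_i$ at $s=0$ is then
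\begin{equation}\label{eq:jac}
\kappa_iq_i-\alpha_i'p_i .
\end{equation}
We have $q_i\sin\vartheta=\langle u_i',\mu\rangle$. By (b) and (c), the compact sets $\{q_i=0\}$ are disjoint and avoid the ends, and $p_i\ne0$ on $\{q_i=0\}$. Composing $F$ with a variable rotation about the axis adds the same function to all $\alpha_i'$ and does not change $p_i$ or $q_i$. We use this to make $\alpha_i'p_i<0$ on $\{q_i=0\}$. A partition of unity then gives functions $\kappa_i$, with the model values near the ends, for which \eqref{eq:jac} is positive everywhere. We now have three sheets with the prescribed Gauss maps along the axis.

\emph{Step 3: the matching equations.} Keeping the Cauchy data, we allow a metric $G=I+O(|z|^2)$ and frames $G^{-1/2}R_i$ on $S_i$, where $R_i=F(y)+O(s^2)\in SO(3)$. These changes do not affect \eqref{eq:jac}.

Start at $(s,y)\in S_i$, move along a ray of $d_i$ to the surface $\{d_i=d_{i+1}\}$, and then move along a ray of $d_{i+1}$ to $S_{i+1}$. Either motion may be backward. Let $\tau_i(s,y)$ be the endpoint, and let $H_i(s,y)\in SO(3)$ be the parallel transport along this path, written in the frame $G^{-1/2}$. We wish to solve
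\begin{equation}\label{eq:match}
R_{i+1}\circ\tau_i=H_iR_i,\qquad i\in\Z/3 .
\end{equation}
Reflection in the plane $(\xi_i-\xi_{i+1})^\perp$ fixes the axis and sends $(\xi_i,\mathbf b_i)$ to $(\xi_{i+1},-\mathbf b_{i+1})$. Hence $\tau_i(s,y)=(-s,y)+O(s^2)$. To first order, and with the origin at $(0,0,y)$, the path is $s$ times a fixed broken segment $Z_i$ from $\mathbf b_i$ to $-\mathbf b_{i+1}$. Let $\beta_i\in(0,2\pi)$ be the angle from $\mathbf a_i$ to $\mathbf a_{i+1}$, and put $k_i=\cot(\beta_i/2)$. The corner of $Z_i$ projects to the point
\begin{equation}\label{eq:corner}
\mathbf b_i+k_i\mathbf a_i=-\mathbf b_{i+1}+k_i\mathbf a_{i+1}
\end{equation}
of the $z$-plane. Since $\sum\beta_i=2\pi$, we have $k_{i-1}+k_i>0$.

The choice $G=I$, $R_i=F(y)$ solves \eqref{eq:match} up to $O(s^2)$, and solves it exactly near the ends. Suppose inductively that, for some $l\ge2$,
\[
(R_{i+1}\circ\tau_i)(H_iR_i)^{-1}=I+s^l\varepsilon_i(y)+O(s^{l+1}),\qquad\varepsilon_i\in\mathfrak{so}(3).
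\]
Replacing $R_i$ by $\exp(s^l\phi_i(y))R_i$ adds $(-1)^l\phi_{i+1}-\phi_i$ to $\varepsilon_i$. For odd $l$ this removes any errors. For even $l$ it removes them provided that $\varepsilon_0+\varepsilon_1+\varepsilon_2=0$.

\emph{Step 4: even orders.} Let $l$ be even. Add to $G$ a tensor $\dot G$ whose entries are homogeneous polynomials of degree $l$ in $z$, with coefficients depending on $y$. The connection form of the frame $G^{-1/2}$ changes by $\dot\omega+O(|z|^l)$, where
\[
\dot\omega_{jk}=\tfrac12\sum_e\bigl(\partial_k\dot G_{je}-\partial_j\dot G_{ke}\bigr)\,dx^e
\]
is computed with the coefficients frozen in $y$. The paths above have length $O(s)$. The directions of their rays change by $O(s^l)$, and their points, the functions $d_i$, and the maps $\tau_i$ change by $O(s^{l+1})$. So the lower orders are unaffected, and $\varepsilon_i$ changes by $\int_{Z_i}\dot\omega$.

Write $Z_i^*$ for the image of $Z_i$ under $x\mapsto-x$. The form $\dot\omega$ is invariant under this map. So $\sum\varepsilon_i$ changes by $\frac12\oint_Z\dot\omega$, where $Z$ is the closed path $Z_0Z_1^*Z_2Z_0^*Z_1Z_2^*$. By \eqref{eq:corner}, the projection of $Z$ to the $z$-plane has six sides, which run from $\pm(\mathbf b_i-k_{i-1}\mathbf a_i)$ to $\pm(\mathbf b_i+k_i\mathbf a_i)$. All of them turn clockwise about the origin. So for any one-form $\eta$ on the $z$-plane, $\oint_Z\eta$ is minus the sum of the integrals of $d\eta$ over six nondegenerate triangles.

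We use two kinds of perturbation, with all unlisted entries zero.
\begin{itemize}
\item For $\lambda\in\R$, let $\dot G_{11}=\dot G_{22}=\lambda|z|^l$. Then $\dot\omega_{31}=\dot\omega_{32}=0$, and $\dot\omega_{12}$ is a form on the $z$-plane with $d\dot\omega_{12}=-\frac12\lambda l^2|z|^{l-2}dz_1\wedge dz_2$. So $\oint_Z\dot\omega_{12}$ is a nonzero multiple of $\lambda$.
\item For $v\in\R^2$, let $\dot G_{31}dz_1+\dot G_{32}dz_2=\langle v,z\rangle|z|^{l-2}(z_1dz_2-z_2dz_1)$, with $\dot G$ symmetric. Then $\dot\omega_{31}$ and $\dot\omega_{32}$ are forms on the $z$-plane, and
\[
d(v_1\dot\omega_{31}+v_2\dot\omega_{32})=\tfrac{l+1}2\bigl(|v|^2|z|^{l-2}+(l-2)\langle v,z\rangle^2|z|^{l-4}\bigr)\,dz_1\wedge dz_2 .
\]
This is positive when $v$ and $z$ are nonzero. So $v\mapsto\oint_Z(\dot\omega_{31},\dot\omega_{32})$ is invertible.
\end{itemize}
Hence the linear map $(\lambda,v)\mapsto\oint_Z\dot\omega\in\mathfrak{so}(3)$ is block triangular and invertible. It depends smoothly on $y$, so we can make $\sum\varepsilon_i=0$. This completes the induction.

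\emph{Step 5: summation and gluing.} All corrections are supported over a fixed compact subinterval of $(0,L)$. Borel's lemma gives smooth $G$ and $R_i$, unchanged near the ends, that satisfy \eqref{eq:match} to infinite order at $s=0$. By \eqref{eq:corner} and $k_{i-1}+k_i>0$, a ray of $d_i$ meets $\{d_i=d_{i+1}\}$ before $\{d_i=d_{i-1}\}$ exactly when $s<0$. So matching requires \eqref{eq:match} only on the half $s\le0$ of $S_i$, which $\tau_i$ maps to the half $s\ge0$ of $S_{i+1}$. Redefine $R_{i+1}$ on that half by \eqref{eq:match}. The change vanishes to infinite order at $s=0$, so the frames remain smooth, and the family is now matched.

The tubes and the vertex models glue to an oriented handlebody $W$. Together with its wall, it is homeomorphic to a regular neighborhood of the singular graph in $(M,C)$. Attaching smooth two-handles along the boundary curves of the wall, and then a ball, gives a manifold homeomorphic to $M$. Homeomorphic smooth three-manifolds are diffeomorphic \cite{Mun}, so we identify it with $M$. Finally, the Gauss maps define a local diffeomorphism on the space of rays near $\Gamma$. It is injective on $\Gamma$, hence on a neighborhood of $\Gamma$. The last assertion of the lemma follows from (a) and (c).
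\end{proof}

\subsection{Proof of Lemma~\ref{lem:wind}}\label{app:wind}

\begin{proof}
Start with any drawing, and regard $o=\sum_Do(D)\,D$ as an element of the free abelian group on the faces.

\emph{Step 1: cross ratios.} Projection along $m$ maps $m^\perp$ to $T_{u_0}S^2$. It preserves orientation because $\langle u_0,m\rangle>0$. It sends $\zeta$ to a vector tangent to the circle through $u_0,u_1,u_2$, pointing to the side of the chord $u_0u_1$ opposite to $u_2$. In an oriented stereographic coordinate, this vector is a positive multiple of
\begin{equation}\label{eq:zeta}
\frac{(u_0-u_1)(u_0-u_2)}{u_2-u_1}.
\end{equation}
At a corner where $u_2$ is replaced by $u_3$, this expression is multiplied by the cross ratio $\frac{(u_0-u_3)(u_2-u_1)}{(u_0-u_2)(u_3-u_1)}$, which lies in the upper half-plane by positivity. Label the six face corners at a vertex of $C$ by pairs $ij$. Opposite corners, such as $01$ and $23$, have the same cross ratio. The three values have the form $z$, $1/(1-z)$, $1-1/z$, and their arguments add up to $\pi$.

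\emph{Step 2: the sum of the $o(D)$ is zero.} Apply the Gauss--Bonnet formula to a region of $S^2\setminus h(\Gamma)$. It expresses $2\pi w$ as the area of the region, plus the rotation of \eqref{eq:zeta} relative to parallel transport along the sides, plus the arguments at the corners. The expression \eqref{eq:zeta} only changes sign when $u_1$ and $u_2$ are exchanged, so the side terms cancel in the sum over all regions. If $\Gamma$ has $V$ vertices, that sum is $4\pi+\pi V$. There are $2+V/2$ regions, two for each face of $C$. Hence $\sum_Do(D)=0$.

\emph{Step 3: parity.} Lemma~\ref{lem:edge} gives a frame of $TM$ on $C\cap W$. By \eqref{eq:obs}, the obstruction to extending it over $D$ is the image of $o(D)$ in $\pi_1(SO(3))=\Z/2$. So the cochain $D\mapsto o(D)\bmod2$ represents the second Stiefel--Whitney class of $TM|_C$. This class is zero because orientable three-manifolds are parallelizable. Thus the sum of the $o(D)$ over any mod two cycle of faces is even.

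\emph{Step 4: braiding.} By an isotopy of $S^2$, move one vertex of $h(\Gamma)$ around a loop while fixing all the others. The result is a new drawing. During the isotopy \eqref{eq:zeta} stays nonzero, and the cross ratio $z$ at the corresponding vertex of $C$ traces a loop in $\mathbb C\setminus\{0,1\}$. If the arguments at the corners are followed continuously, the winding numbers of the faces do not change. Returning the arguments to $(0,\pi)$ therefore subtracts from $w(D)$ the winding numbers about $0$ of the cross ratios at its corners. We can choose the loop so that $z$, $1/(1-z)$, $1-1/z$ have any three winding numbers with sum zero. So we can change $o$ by any element of the subgroup $\mathcal L$ generated by
\[
D_{01}+D_{23}-D_{02}-D_{13},
\]
taken over all vertices and all labelings. Here $D_{ij}$ is the face containing the corner $ij$.

\emph{Step 5: $o\in\mathcal L$.} It suffices to show that $\chi(o)=0$ for every homomorphism $\chi$ to $\R/\Z$ that vanishes on $\mathcal L$. Write $\chi_{ij}=\chi(D_{ij})$. To an edge of $\Gamma$ with label $0$, glued to edges with labels $1$ and $2$, assign the value $\chi_{01}+\chi_{02}-\chi_{12}$. For two edges of $\Gamma$ that meet at a vertex, these values differ by $\chi_{02}+\chi_{13}-\chi_{03}-\chi_{12}=0$. Since $\Gamma$ is connected, the value is a constant $q$.

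Put $\chi'(D)=\chi(D)-q$. Along every edge of $C$ we have $\chi'_{01}+\chi'_{02}=\chi'_{12}$, and likewise with the labels permuted. Adding two of these equations gives $2\chi'=0$, and then $\chi'_{01}+\chi'_{02}+\chi'_{12}=0$. So the faces with $\chi'=\frac12$ form a mod two cycle. By Steps 2 and 3,
\[
\chi(o)=q\sum_Do(D)+\chi'(o)=0 .
\]
Hence $o\in\mathcal L$, and Step 4 gives a drawing with $o=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:face}}\label{app:face}

\begin{proof}
Now let $D$ denote a smooth closed disc obtained from a face by removing a thin collar. Near $\partial D$ we have the data $u_0,u_1,\rho,\theta$ of \eqref{eq:theta}, with $a\ne0$. Extend $\rho$ to a Morse function on $D$.

Extend $u_0$ and $u_1$ to diffeomorphisms onto the two discs of $S^2$ that remain to be covered. The first preserves orientation and the second reverses it, so $u_0$ and $-u_1$ both preserve orientation. Their images overlap by Lemma~\ref{lem:edge}, so we may take $u_0=-u_1$ on a small interior disc. A small perturbation of $u_1$ creates as many nondegenerate coincidences there as we like. After a further generic perturbation, the section $a$ of $m^\perp$ has only nondegenerate zeros, and it has at least as many zeros as $d\rho$.

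Since $w(D)=1$, we can extend $\theta$ over $D$ as an isomorphism. Put $\beta=\langle a,\theta\rangle$. The forms $\beta$ and $d\rho$ agree near $\partial D$ and do not vanish there, so their zeros have the same total index. Add cancelling pairs of critical points to $\rho$, and compose it with a diffeomorphism supported in the interior of $D$. In this way we arrange that $\beta$ and $d\rho$ have the same zeros, with the same indices.

We claim that $\beta\circ U=d\rho$ for a smooth automorphism $U$ of $TD$ with $\det U>0$ and with $U=I$ near $\partial D$. In coordinates $x$ centered at a common zero, write $\beta=x^TB_1(x)$ and $d\rho=x^TB_2(x)$. The determinants of $B_1$ and $B_2$ are nonzero and have the same sign, so $U=B_1^{-1}B_2$ is a local solution. Local solutions clearly exist away from the zeros. There the equation fixes one row of $U$ in suitable bases, so the solutions with positive determinant form a convex set. A partition of unity, with only one term near each zero and near $\partial D$, proves the claim. After replacing $\theta$ by $\theta\circ U$, equation \eqref{eq:theta} holds on all of $D$.

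Near $\partial D$, write the given metric in Fermi coordinates as $dz^2+g_z$, with $\partial_z=Fm$ on the face. Extend these coordinates to a tubular neighborhood of $D$, and extend $g_z$ so that $g_0=|\theta|^2$. Define a positive orthonormal frame along $D$ by $F^{-1}=\theta+m\,dz$. The unit vectors $Fu_0$ and $Fu_1$ point to opposite sides of $D$, and by \eqref{eq:theta} both have tangential part $\nabla\rho$. Let $d_i$ solve $|\nabla d_i|=1$ with $d_i=\rho$ and $\nabla d_i=Fu_i$ on $D$, and let $F_i$ be the transport of $F$ along its rays. These two sheets are matched, with wall $D$ and Gauss maps $u_0,u_1$. By uniqueness for the Cauchy problem, they agree with the given sheets near $\partial D$. Doing this for every face proves the lemma.
\end{proof}

\end{document}
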